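# Approximation Order of the Piecewise-Smooth Graph Dictionary on Paths and Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately can a graph signal be assembled from the $K$ lowest Laplacian eigenvectors of $n$ subgraphs in a partition tree? We study this question for the piecewise-smooth graph dictionary of Chen, Singh and Kovačević. On a path with $N=2^L$ nodes and for even $K$, we approximate every piecewise-bandlimited signal with $C$ pieces and bandwidth $K$ to relative error $(cCK^2/n)^{10(K+1)/9}$, where $c$ is an absolute constant. We then exhibit a two-piece signal whose error is at least $(2n)^{-cK}$ for every choice of subgraphs and coefficients, provided $N\ge K(2n)^c$. The approximation order on paths is therefore $\Theta(K)$, while disjoint subgraphs give only order one. Finally, we consider square grids with axis-parallel bisection and product eigenbases. There, a two-piece signal has order at most $3/2$ for every fixed $K$, and every order below $3/2$ is attained for $C^3$ signals once $K$ is large enough.

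## I. Introduction

Chen, Singh and Kovačević [1] represent a graph signal by bisecting the graph recursively and keeping the first $K$ Laplacian eigenvectors of each resulting piece. Their Theorem 4 states that a piecewise-bandlimited signal $\mathbf x$ is approximated to squared relative error $\epsilon_{\rm par}$ by at most

$$1+2K\,\|\Delta \mathbf x_{\rm PC}\|_0\,L \tag{1}$$

atoms. Here $\|\Delta \mathbf x_{\rm PC}\|_0$ counts the edges between the pieces of $\mathbf x$, and $L$ is the depth of the tree. The tolerance $\epsilon_{\rm par}$ comes from an energy estimate on individual pieces. We ask how small it can be made, and how fast the error falls when more pieces are allowed.

**Why order one is the natural guess.** On a path, the atoms are cosines with zero slope at both ends of their piece. A signal with nonzero slope leaves an error proportional to the length of the piece, for any fixed bandwidth. Approximation by $n$ disjoint pieces therefore has error of order $1/n$.

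**What nested pieces add.** An interior endpoint of a piece is the midpoint of one of its ancestors. That ancestor can remove the slope, and several higher odd derivatives, before the cut is made. We show that this correction can be repeated stably at every level. The resulting order exceeds $K$, the classical order of piecewise polynomials with $K$ coefficients per piece.

A piece at depth $j$ lies under about $Kj$ atoms, so one might hope for convergence faster than any power of $n$. Our main lower bound rules this out, even with arbitrarily large coefficients.

**Contributions.** For graphs whose side length is a power of two, we prove the following.

- On paths, a coarse-to-fine construction has order at least $10(K+1)/9$ for even $K$ (Theorem 1).
- On paths, no method using the dictionary has order above $cK$ for all piecewise-bandlimited signals (Theorem 2). For signals with at least two pieces, the best tolerance at budget (1) is $L^{-\Theta(K)}$, for large $L$ and even $K\le L^{1/3}$ (Corollary 1).
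- On paths, disjoint pieces have order one. For even $K$, uniform refinement of bandlimited signals has worst-case order exactly $K+1$ in the maximum norm (Theorem 3).
- On square grids with axis-parallel bisection and product eigenbases, the order for a two-piece signal tends to $3/2$ as $K$ grows and never exceeds it (Theorem 4).

**Outline of the paper.** Section II gives the background, and Section III the signal models. Section IV describes the construction. Section V states the bounds, and Section VI concludes. The proofs are in the Appendix.

## II. Background

Throughout, $c$ denotes a sufficiently large absolute constant that may change between occurrences. Subscripts, as in $c_K$, show what else a constant may depend on.

### A. Graph Signal Processing

**Paths.** Place the $N=2^L$ nodes of an unweighted path at $(i-\frac12)/N$, $1\le i\le N$. Suppose that $[a,a+h)$ has endpoints in $\mathbb Z/N$, and let $M=Nh$. The Laplacian of this subpath has as eigenvectors the samples of

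$$\cos\big(\pi k(t-a)/h\big),\qquad 0\le k<M,$$

with eigenvalues $4\sin^2(\pi k/2M)$.

**The dictionary.** Connected bisection of the path produces the dyadic intervals. For a dyadic interval $I$ of length $h$, let

$$T_I=\operatorname{span}\{\cos(\pi kt/h):0\le k<K\}.$$

We regard its members as entire functions. They are $2h$-periodic and even about both endpoints of $I$. The atoms that the dictionary $\mathrm D_{\rm PS}$ of [1] places on $I$ span the samples of $v\mathbf 1_I$, $v\in T_I$.

An interval shorter than $1/N$ contains at most one node, and single nodes are atoms. Hence any sum $\sum_I v_I\mathbf 1_I$ over $n$ dyadic intervals, with $v_I\in T_I$, samples to a combination of atoms from at most $n$ pieces.

**Grids.** On the $N\times N$ grid, with coordinates $(t_1,t_2)\in[0,1)^2$, we halve the pieces alternately in $t_1$ and $t_2$, starting with $t_1$. Every such split is an optimal solution of the partition problem in [1]. On each piece we use the eigenbasis of products of cosines, with ties between eigenvalues broken arbitrarily.

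### B. Related Works

*1) Dictionaries on partition trees.* The dictionary and its energy estimate appear in [1], [2]. The transform of Irion and Saito [3] keeps all eigenvectors of each piece and selects bases from disjoint pieces; see [4] for extensions. Elefante, Erb and Multerer [5] seek higher accuracy by fitting polynomials in local embeddings. We know of no earlier high-order estimate or saturation bound for nested eigenvector atoms of fixed bandwidth.

*2) Boundary corrections.* It is classical that odd derivatives at the endpoints govern the convergence of cosine series [6]. The usual remedy subtracts an auxiliary function, such as a polynomial or a solution of Poisson's equation [7]. We use the same principle, but draw the correction from the dictionary itself.

*3) Multilevel approximation.* Fitting residuals at successively finer scales is a standard idea [8]. For Gaussian convolution and bounded bandlimited functions, it converges faster than any power of the scale [9]. A multilevel scheme thus need not have finite order. Our counting by thresholds is standard in nonlinear approximation [10].

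*4) Exponential sums.* The lower bounds use Turán's inequality [11] and the inequalities of Bernstein and Markov [12], [13]. Markov-type estimates for exponential sums are well studied [13], and we prove the simple version that we need.

## III. Graph Signal Models

**Definition 1** ([1]). A signal belongs to ${\rm PBL}(C,K)$ if the nodes can be partitioned into $C$ connected sets such that, on each set, the signal lies in the span of the first $K$ Laplacian eigenvectors of the induced subgraph. These sets need not occur in the partition tree.

**Definition 2.** For $\mathbf x\neq0$, let $\sigma_n(\mathbf x)$ be the minimum of $\|\mathbf x-\widehat{\mathbf x}\|_2/\|\mathbf x\|_2$ over all combinations $\widehat{\mathbf x}$ of atoms from at most $n$ pieces of the tree. The *order* of a family of signals is the supremum of the $\beta$ for which $\sigma_n=O(n^{-\beta})$, uniformly over the family and over $N$.

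Such a combination has at most $nK$ atoms. Conversely, a lower bound on $\sigma_n$ applies to every combination of $n$ atoms.

Our two examples use $f_*(t)=\cos(4\pi t/3)$, with $N\ge4$:

- on the path, $\mathbf x^*$ samples $f_*(t)\,\mathbf 1_{[0,3/4)}(t)$;
- on the grid, $\mathbf x^\circ$ samples $f_*(t_1)\,\mathbf 1_{[0,3/4)\times[0,1/2)}(t_1,t_2)$.

Each is the second eigenvector of a connected set and vanishes on its connected complement. Both therefore lie in ${\rm PBL}(2,2)$.

## IV. Graph Multiresolution

In this section $K\ge2$ is even, and

$$r=K+1,\qquad \tau=\frac{9}{10r}.$$

### A. Coarse-to-Fine Construction

On $I=[a,a+h)$ we use the local coordinate $\theta=\pi(t-a)/h$. The space $T_I$ consists of the polynomials of degree less than $K$ in $y=\cos\theta$, and the midpoint of $I$ is $y=0$.

> **Algorithm 1: Midpoint Correction**
>
> **Input:** a dyadic interval $I$ and an entire residual $g(\theta)$, real on $\mathbb R$.
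>
> 1. Let $P$ be the Taylor polynomial of degree less than $K$ of $g(\arccos y)$ at $y=0$.
> 2. Put $v_I=P(\cos\theta)$, and add $v_I\mathbf 1_I$ to the approximation.
> 3. Pass $g-v_I$ to both halves of $I$.

The obstruction at an endpoint is the odd part of the residual about that point. We measure it in the imaginary direction.

**Definition 3.** An entire function $g$, real on $\mathbb R$, is *admissible* on $I$ if $|g(\theta)|=O(e^{r|\operatorname{Im}\theta|/2})$ in the strip $0\le\operatorname{Re}\theta\le\pi$. It has *defect* at most $\mu$ at the endpoint $\theta_0\in\{0,\pi\}$ if

$$|\operatorname{Im}g(\theta_0+is)|\le\mu\sinh^r(s/2)\qquad\text{for all }s\ge0.$$

### B. Properties of the Construction

*1) Contraction.* The defect at a new endpoint contracts faster than the defect at an old one.

**Lemma 1.** Let $g$ be admissible on $I$, with both defects at most $\mu$. Then $|g-v_I|\le\mu$ on $I$. On each half of $I$, the function $g-v_I$ is admissible. Its defect is at most $2^{-r}\mu$ at the old endpoint and at most $2^{-3r/2}\mu$ at the new one.

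*2) Efficiency.* Endpoints at which no derivatives have been corrected are handled by refining toward them.

**Lemma 2.** Let $g$ be admissible on $I$, with $|\operatorname{Im}g(\theta_0+is)|\le B\sinh(Ks/2)$ for $\theta_0\in\{0,\pi\}$ and $s\ge0$. For $0<\delta\le B$, there is a sum $\sum_Jv_J\mathbf 1_J$, $v_J\in T_J$, over at most $cK(B/\delta)^\tau$ dyadic intervals $J\subseteq I$ that is within $\delta$ of $g$ everywhere on $I$.

Both lemmas are proved in Appendix A.

## V. Graph Dictionaries

### A. Path Graphs

**Theorem 1.** Consider the path with $N=2^L$ nodes. Let $K\ge2$ be even and $n\ge1$.

(a) Every nonzero $\mathbf x\in{\rm PBL}(C,K)$ satisfies
$$\sigma_n(\mathbf x)\le\big(cCK^2/n\big)^{10(K+1)/9}.$$

(b) If $f\in C^s[0,1]$ for an integer $1\le s\le K+1$, then $n$ pieces approximate its samples to maximum error $c_K\|f\|_{C^s}n^{-s}$.

See Appendix B for the proof. The next theorem shows that the exponent in (a) is optimal up to an absolute factor.

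**Theorem 2.** For all $K\ge2$, $n\ge1$ and $N=2^L\ge K(2n)^c$,
$$\sigma_n(\mathbf x^*)\ge(2n)^{-cK}.$$

The proof, in Appendix C, measures how far the residual is from being periodic. Atoms placed inside an interval cannot change this quantity for that interval. We show that a small error forces it to be small, at the cost of a factor $2^{cK}$ each time the number of pieces doubles.

Together, the two theorems determine the best tolerance in Theorem 4 of [1] on paths, up to the constant in the exponent.

**Corollary 1.** On the path with $2^L$ nodes, let $\epsilon^*$ be the least squared relative error achievable with $1+2K(C-1)L$ atoms for all $C\ge2$ and all $\mathbf x\in{\rm PBL}(C,K)$. If $L\ge c$ and $K$ is even with $2\le K\le L^{1/3}$, then
$$L^{-cK}\le\epsilon^*\le L^{-K/2}.$$

For the upper bound, apply Theorem 1 with $n=2(C-1)L\ge CL$. For the lower bound, apply Theorem 2 with $n=1+2KL$.

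For two restricted ways of using the dictionary, we obtain the exact exponent.

**Theorem 3.** Consider the path with $N=2^L$ nodes and $K\ge2$.

(a) If $N\ge cK^2n$, every approximation of $\mathbf x^*$ from at most $n$ pairwise disjoint pieces has relative error at least $1/(cK^3n)$.

(b) Let $K$ be even, and allow all pieces of depth at most $j$, where $j\ge1$. The samples of any finite sum $f=\sum_ka_k\cos(\pi kt)$ can be approximated to maximum error $c_{f,K}2^{-j(K+1)}$. For $f=\cos(\pi(K+1)t)$ and $N\ge c_Kj^22^j$, the maximum error is at least $2^{-j(K+1)}/(c_Kj^{2K+2})$.

Piecewise constants already attain the rate $1/n$ in (a). See Appendix D for the proof.

### B. Grid Graphs

On a path, an ancestor corrects derivatives at one point. On a grid, it would have to correct them along a whole line, using finitely many atoms. This limits the order independently of $K$.

**Theorem 4.** Consider the $N\times N$ grid, $N=2^L$, with the partition and eigenbases of Section II-A.

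(a) For all $K\ge2$, $n\ge1$ and $N\ge c_Kn\log^2(2n)$,
$$\sigma_n(\mathbf x^\circ)\ge\frac{n^{-3/2}}{c_K\log^3(2n)}.$$

(b) For every $\beta<3/2$ there is a $K_0$ with the following property. If $K\ge K_0$ and $f\in C^3([0,1]^2)$, then $n$ pieces approximate the samples of $f$ to root-mean-square error $c_\beta\|f\|_{C^3}n^{-\beta}$. For such $K$, also $\sigma_n(\mathbf x^\circ)\le c_\beta n^{-\beta}$.

See Appendix E for the proof.

## VI. Conclusions and Future Works

On dyadic paths, nesting raises the order of the piecewise-smooth dictionary from one to $\Theta(K)$, and no selection algorithm can raise it further. On square grids with axis-parallel bisection and product eigenbases, no fixed bandwidth gives order above $3/2$ for all piecewise-bandlimited signals.

We have not determined the constant in $\Theta(K)$, and the constant in our lower bound is large. The grid lower bound concerns budgets below the side length of the grid, which are smaller than (1). Larger budgets and other partitions of the grid remain open.

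## Appendix

A *trigonometric sum* is a finite combination of exponentials $e^{i\lambda t}$, with real frequencies $\lambda$, that is real on $\mathbb R$. We use three classical inequalities.

- **Turán [11].** There is an absolute $c_0\ge1$ such that a trigonometric sum $g$ with at most $M$ exponentials satisfies $\sup_{J'}|g|\le(c_0|J'|/|J|)^M\sup_J|g|$ for all intervals $J\subseteq J'$.
- **Bernstein [12].** If $F$ is entire of exponential type at most $\lambda$ and $|F|\le1$ on $\mathbb R$, then $|F'|\le\lambda$ on $\mathbb R$ and $|F(z)|\le e^{\lambda|\operatorname{Im}z|}$.
- **Markov [13].** A polynomial $P$ of degree $d$ satisfies $\sup_{[0,1]}|P'|\le2d^2\sup_{[0,1]}|P|$.

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The cosine maps the strip $0<\operatorname{Re}\theta<\pi$ conformally onto the plane slit along $(-\infty,-1]$ and $[1,\infty)$. Let $G(y)=g(\arccos y)$. The function $(G-P)/y^K$ is analytic on the slit plane, continuous up to each side of the slits, and real on $(-1,1)$. By admissibility it is $O(|y|^{-1/2})$ at infinity. Cauchy's formula gives

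$$G(y)-P(y)=\frac{y^K}{\pi}\int_{|\xi|\ge1}\frac{\operatorname{Im}G(\xi+i0)}{\xi^K(\xi-y)}\,d\xi .$$

For $s\ge0$, put $w(\cosh s)=|\operatorname{Im}g(is)|+|\operatorname{Im}g(\pi+is)|$. Taking $y\in(-1,1)$ yields

$$\sup_I|g-v_I|\le\frac1\pi\int_1^\infty\frac{w(\xi)\,d\xi}{\xi^K(\xi-1)}.\tag{2}$$

At $\theta=\pi/2+is$ we have $y=-i\sinh s$. Then $y^K$ is real, and $|\operatorname{Im}(\xi-y)^{-1}|\le\xi^{-2}\sinh s$. Hence

$$|\operatorname{Im}(g-v_I)(\pi/2+is)|\le\frac{\sinh^rs}{\pi}\int_1^\infty\frac{w(\xi)\,d\xi}{\xi^{K+2}}.\tag{3}$$

Both inequalities hold for every admissible $g$.

The defect bounds give $w(\xi)\le2\mu((\xi-1)/2)^{r/2}$. We use $\int_1^\infty(\xi-1)^{a-1}\xi^{-a-b}d\xi={\rm Beta}(a,b)$. Since $r\ge3$, the right side of (2) is at most

$$\tfrac{2\mu}{\pi}\,2^{-r/2}\,{\rm Beta}(\tfrac r2,\tfrac r2-1)\le\tfrac{2\mu}\pi\,{\rm Beta}(\tfrac32,\tfrac12)=\mu .$$

The coefficient of $\sinh^rs$ in (3) is at most

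$$\tfrac{2\mu}{\pi}2^{-r/2}{\rm Beta}(\tfrac r2+1,\tfrac r2)=\tfrac\mu\pi2^{-r/2}{\rm Beta}(\tfrac r2,\tfrac r2)\le2^{-3r/2}\mu,$$

because ${\rm Beta}(\frac r2,\frac r2)\le2^{3-r}{\rm Beta}(\frac32,\frac32)=\pi2^{-r}$.

Passing to the coordinate of a half replaces $s$ by $s/2$. This gives the defect at the new endpoint. At an old endpoint, $v_I$ is real on the whole vertical line, and $\sinh^r(s/4)\le2^{-r}\sinh^r(s/2)$. Finally, the growth exponent of $g-v_I$ in the new coordinate is at most $\frac12\max(r/2,K-1)\le r/2$. ∎

*Proof of Lemma 2.* We first treat an interval with both defects at most $\mu$. If $\mu\le\delta$, apply Algorithm 1 once and stop. Otherwise apply it to the interval and its two halves, and recurse on the four quarters.

By Lemma 1, the two outer quarters inherit the defect bound $2^{-2r}\mu$, and the two inner quarters inherit $2^{-5r/2}\mu$. The $\tau$-th powers of these four bounds sum to

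$$(2^{-4/5}+2^{-5/4})\mu^\tau<0.995\,\mu^\tau .$$

Summing over generations, at most $200(\mu/\delta)^\tau$ intervals of the recursion have a bound above $\delta$. We thus obtain error at most $\delta$ using at most

$$1+c(\mu/\delta)^\tau\tag{4}$$

intervals.

Now let $g$ be as in the lemma, and put $B'=2^KB$. For $\xi=\cosh s$,

$$\sinh(Ks/2)\le K\sinh(s/2)e^{(K-1)s/2}\le K2^{K/2-1}(\xi-1)^{1/2}\xi^{(K-1)/2}.$$

Since ${\rm Beta}(\frac12,\frac K2)\le2$, each endpoint of $I$ contributes at most $B'$ to (2). It also contributes at most $B'$ to the coefficient in (3), because $\xi^{-2}\le(\xi-1)^{-1}$.

Apply Algorithm 1 to $I$, and then repeatedly to its leftmost and rightmost descendants. At depth $j$, the outer endpoint satisfies the hypothesis with $2^{-j}B$ in place of $B$, by convexity of $\sinh$. Let $\mu_j$ be the defect at the inner endpoint. By (3),

$$\mu_1\le2B',\qquad\mu_{j+1}\le2^{-j}B'+\mu_j/4 .$$

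Therefore $\mu_j\le4B'2^{-j}$. By (2), the error on an extreme interval of depth $j$ is at most $5B'2^{-j}$. Stop at the first depth $j_*$ where this is at most $\delta$, so that $j_*\le K+4+\log_2(B/\delta)$.

The rest of $I$ consists of two intervals at each depth $2\le j\le j_*$, with both defects at most $4B'2^{-j}$. By (4), the total number of intervals used is at most

$$cj_*+c\sum_{j\ge2}(4B'2^{-j}/\delta)^\tau\le cK(B/\delta)^\tau .$$

Here we used $2^{K\tau}\le2$, $1/\tau\le cK$ and $\ln x\le x^\tau/\tau$. ∎

### B. Proof of Theorem 1

(a) Consider one of the $C$ sets of the signal, an interval $S=[a,a+\ell)$. A single node is represented exactly, so assume that $S$ has at least two nodes. On $S$ the signal samples

$$f(t)=\sum_{k<\min(K,N\ell)}a_k\cos(\pi k(t-a)/\ell).$$

Let $B=\sum|a_k|$. Orthogonality and the Cauchy–Schwarz inequality give $\|\mathbf x_S\|_2^2/N\ge\ell B^2/(2K)$.

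Partition $S$ into maximal dyadic intervals of length at most $\ell/2$. Their lengths are at least $1/N$ and have the form $2^{-i}h_0$, where $i\ge0$ and $\ell/4<h_0\le\ell/2$. At most four have any given length. On each of them, the frequencies of $f$ in the local coordinate are at most $K/2$, so Lemma 2 applies with this $B$.

Fix $\varepsilon>0$. On an interval of length $2^{-i}h_0$, use the tolerance $\delta_i=\varepsilon B2^{i/4}$, approximating by zero if $\delta_i>B$. The number of pieces is at most

$$cK\varepsilon^{-\tau}\sum_{i\ge0}2^{-i\tau/4}\le cK^2\varepsilon^{-\tau}.$$

The squared error on $S$, divided by $N$, is at most

$$\sum_{i\ge0}4\cdot2^{-i}h_0\delta_i^2\le7\ell\varepsilon^2B^2\le14K\varepsilon^2\|\mathbf x_S\|_2^2/N .$$

Summing over the $C$ sets, $cCK^2\varepsilon^{-\tau}$ pieces give relative error at most $\sqrt{14K}\,\varepsilon$. Since $(14K)^{\tau/2}$ is bounded, the claim follows.

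(b) Normalize $\|f\|_{C^s}=1$. For a dyadic interval $I$, let $Q_I$ be the Taylor polynomial of $f$ of degree less than $s$ at its left endpoint. Let $R_I=Q_I-Q_{{\rm parent}(I)}$, with $R_I=Q_I$ at the root. The sum of $R_I\mathbf 1_I$ over depths $j\le J$ is within $2^{-Js}$ of $f$.

At depth $j$ we have $\sup_I|R_I|\le c_K2^{-js}$. By equivalence of norms on polynomials, Lemma 2 applies to $R_I$ with $B=c_K2^{-js}$. Use the tolerance $B\,2^{-(J-j)s}(J-j+1)^{-2}$. At each point the errors sum to at most $c_K2^{-Js}$. Since $s\tau\le0.9$, the number of pieces is at most

$$cK\sum_{j\le J}2^j\big(2^{(J-j)s}(J-j+1)^2\big)^\tau\le c_K2^J .$$

Take the largest $J$ that the budget permits. If there is none, approximate by zero. ∎

### C. Proof of Theorem 2

Let $p$ be a positive integer, to be chosen below. For a trigonometric sum $g$ with frequencies in $[-\pi K/h,\pi K/h]$, define

$$[g]_h=\Big(\frac h{\pi K}\Big)^p\sup_{\mathbb R}|g^{(p)}|.$$

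**Lemma 3.** There is an absolute $b\ge2$ with the following property. If $p\ge bK$ and $t_1,\dots,t_{2p}\in[a,a+h]$ are at least $h/(4p)$ apart, then

$$\sup_{z\in\mathbb C,\ |z-a|\le34h}|g(z)|\le b^p\max_i|g(t_i)|+(bK/p)^{2p}[g]_h .$$

*Proof.* Rescale to $a=0$, $h=1$, and put $q=2p$. Bernstein's inequality gives $|g^{(i)}(0)|\le(\pi K)^i[g]_1$ for $i\ge p$. So on $|z|\le34$, the Taylor polynomial $P$ of degree less than $q$ is within $2(34e\pi K/q)^q[g]_1$ of $g$. On the same disc, Lagrange interpolation gives

$$|P(z)|\le\max_i|P(t_i)|\sum_{i=1}^q\frac{(70q)^{q-1}}{(i-1)!\,(q-i)!}\le(140e)^q\max_i|P(t_i)| .$$

Combining the two estimates proves the lemma. ∎

**Parameters.** Fix an integer $m\ge3$ with $2^m\ge2b$. Put $p=\Lambda K$ and

$$\kappa=\frac{p!}{(\pi K)^p},\qquad\eta=8\Big(\frac{bK}p\Big)^{2p},\qquad\gamma=2^{2-p},\qquad Z=4^m(c_02^m)^{2Km}.$$

We have $\kappa\eta\le8(b^2/\Lambda)^p$ and $b^p\gamma^m\le4^m2^{-p}$. Hence a sufficiently large absolute integer $\Lambda\ge b$ ensures, for every $K\ge2$, that

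$$\kappa\eta\le1,\qquad\eta\le\tfrac18,\qquad\gamma\le\tfrac12,\qquad8b^pZ\gamma^m\le\tfrac12 .\tag{5}$$

Let $\Phi=\max\{5b^p\sqrt p,\ 2^m(24b^pZ+4)\}$. Then $\Phi\le2^{cK}$.

**Residuals.** Fix an approximation $\sum v_I\mathbf 1_I$ of $\mathbf x^*$ with at most $n$ nonzero $v_I\in T_I$, and call those pieces *used*. For a dyadic interval $I=[a,a+h)$, define the entire functions

$$g_I=f_*-\sum_{A\supseteq I}v_A,\qquad u_I(z)=g_I(z+2h)-g_I(z).$$

The function $g_I$ is a combination of terms $\cos(\pi\omega t)$ with $0\le\omega\le K/h$. Let $g_I^\flat$ be the sum of the terms with $\omega h\notin\mathbb Z$. The other terms cancel in $u_I$. Put

$$U_I=\sup_{z\in\mathbb C,\ |z-a|\le2h}|u_I(z)|,\qquad H_I=[g_I^\flat]_h .$$

Let $e_I$ be the root-mean-square error of the approximation over the nodes of $I$.

We need two relations between levels. First, if $J\subseteq I$, then $g_J-g_I$ is $2|I|$-periodic. Telescoping gives

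$$u_I(z)=\sum_{0\le i<|I|/|J|}u_J(z+2i|J|).\tag{6}$$

Second, let $I=[a,a+h)$ be a half of $A$. Then $g_I^\flat=g_A^\flat+\rho$, where $\rho$ collects the terms of $g_A$ for which $2\omega h$ is an odd integer. Since $\rho(t+2h)=-\rho(t)$,

$$2\rho(t)=g_A^\flat(t+2h)-g_A^\flat(t)-u_I(t).$$

The supremum of $|\rho^{(p)}|$ is attained on $[a-h,a+h]$. There, Cauchy's estimate gives $|u_I^{(p)}|\le p!\,U_I/h^p$. Also $[g_A^\flat]_h=2^{-p}H_A$. It follows that

$$H_I\le2^{1-p}H_A+\tfrac12\kappa U_I .\tag{7}$$

**Claim.** Let $\nu\ge0$ be an integer. Suppose that a dyadic interval $A\subseteq[0,\frac12)$ has at least $2p\,2^{m\nu}$ nodes and strictly contains fewer than $2^\nu$ used pieces. Then

$$U_A\le\Phi^{\nu+1}e_A+\eta H_A .\tag{8}$$

*Base case $\nu=0$.* Write $A=[a,a+h)$. The error at its $M\ge2p$ nodes is given by $g_A$. Let $d=\lfloor M/2p\rfloor\ge M/4p$. The nodes contain $d$ disjoint arithmetic progressions, each with $2p$ terms and a step of $d$ nodes. On one of them, $\sum g_A(t_i)^2\le Me_A^2/d\le4pe_A^2$.

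Let $G=\sup_{|z-a|\le34h}|g_A|$. The function $g_A-g_A^\flat$ is even about both endpoints of $A$, so its $p$-th derivative attains its largest modulus on the closure of $A$. Cauchy's estimate then gives $[g_A-g_A^\flat]_h\le\kappa G+H_A$. By Lemma 3,

$$G\le2b^p\sqrt p\,e_A+\tfrac\eta8(\kappa G+2H_A).$$

Using $\kappa\eta\le1$, we obtain $U_A\le2G\le5b^p\sqrt p\,e_A+\eta H_A$.

*Inductive step.* One half $A'$ of $A$ strictly contains fewer than $2^{\nu-1}$ used pieces. Put $E=2^m\Phi^\nu e_A$. For $I\subseteq A'$ at depth $1\le k\le m$ below $A$, we have $e_I\le2^me_A$. The induction hypothesis therefore gives $U_I\le E+\eta H_I$. Substituting this in (7) and using (5), we get $H_I\le\gamma H_{{\rm parent}(I)}+\kappa E$. Consequently,

$$H_I\le\gamma^kH_A+2\kappa E,\qquad U_I\le3E+\eta\gamma^kH_A .\tag{9}$$

Let $W=3E+\eta\gamma^mH_A$. Consider adjacent intervals $J,J'\subseteq A'$ at depth $m$ below $A$, with $J$ on the left. By (9), $|u_J-u_{J'}|\le2W$ on $J$.

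In this difference, $f_*$ and all common ancestors cancel. What remains has at most $2Km$ exponentials, however deep $A$ lies in the tree. Turán's inequality gives

$$\sup_{A'}|u_J-u_{J'}|\le2W(c_02^m)^{2Km}.$$

Let $J_1$ be the leftmost of the $2^{m-1}$ intervals of this depth in $A'$. Summing over adjacent pairs, and using $|u_J|\le W$ on each $J$, we find

$$\sup_{A'}|u_{J_1}|\le2^{m+1}(c_02^m)^{2Km}W .$$

Let $Q$ be the leftmost quarter of $A'$. Apply (6) to $J_1\subseteq Q$ at points of $Q$. All shifted points stay in $A'$, so $\sup_Q|u_Q|\le ZW$. Moreover, $[u_Q]_{|Q|}\le2H_Q$. By Lemma 3,

$$|u_Q(z)|\le b^pZW+\tfrac\eta4H_Q$$

whenever $z$ is within $34|Q|$ of the left endpoint of $Q$.

Now apply (6) to $Q\subseteq A$, which gives eight terms. The disc defining $U_A$ has radius $16|Q|$. Its center is within $4|Q|$ of the left endpoint of $Q$, and the shifts are at most $14|Q|$. So the last bound applies to every term. With (9) for $k=3$,

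$$\begin{aligned}U_A&\le8b^pZW+2\eta H_Q\\&\le(24b^pZ+4)E+(8b^pZ\gamma^m+2\gamma^3)\,\eta H_A .\end{aligned}$$

By (5) and the definition of $\Phi$, this proves (8).

**Conclusion.** Take $A=[0,\frac12)$ and the integer $\nu$ with $n<2^\nu\le2n$. The assumption on $N$ provides enough nodes for the claim.

At the root, $g^\flat_{[0,1)}=f_*$, so $H_{[0,1)}=(4/(3K))^p\le1$. By (7), $H_A\le1+\kappa U_A/2$. Together with (5) and (8), this gives

$$U_A\le2\Phi^{\nu+1}e_A+\tfrac14 .$$

On the other hand, (6) gives

$$u_A(0)+u_A(1)=f_*(2)-f_*(0)=-\tfrac32,$$

so $U_A\ge\frac34$. Hence $e_A\ge\frac14\Phi^{-\nu-1}$. Since $\|\mathbf x^*\|_2^2\le N$, the relative error is at least $e_A/\sqrt2\ge(2n)^{-cK}$. ∎

### D. Proof of Theorem 3

**Lemma 4.** Let $I$ be a dyadic interval of length $h$. Let $g$ be a trigonometric sum with at most $M$ exponentials and frequencies in $[-\pi M/h,\pi M/h]$. Then

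$$h\sup_I|g'|\le cM^2\sup_I|g| .$$

If $I$ has at least $cM^2$ nodes, the maximum of $|g|$ over them is at least $\frac12\sup_I|g|$, and its root mean square is at least $\sup_I|g|/(cM)$.

*Proof.* Rescale to $I=[0,1)$ and $\sup_I|g|=1$. Turán's inequality gives $|g(t)|\le(c_0(1+|t|))^M$ on $\mathbb R$. Thus $g(z)(\sin z/z)^M$ is bounded by $(2c_0)^M$ on $\mathbb R$ and has type at most $(\pi+1)M$. By Bernstein's growth bound, $|g|\le c^M$ on $|z|\le3$.

A Taylor polynomial of degree at most $cM$ therefore approximates $g$ within $1$ on $[0,1]$, and its derivative approximates $g'$ within $1$. Markov's inequality proves the first claim. It follows that $|g|\ge\frac12$ on a subinterval of length $1/(cM^2)$, which gives the other two claims. ∎

*Proof of (a).* If the root is used, it is the only piece. The residual then jumps by $1$ at $3/4$, so its supremum is at least $\frac12$ on $[\frac12,\frac34)$ or on $[\frac34,1)$. Lemma 4 gives error at least $1/(cK)$.

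Otherwise, choose a dyadic length $h$ with $1/(16n)<h\le1/(8n)$. At least half of the dyadic intervals of length $h$ in $[\frac14,\frac12)$ strictly contain no used piece. Replace each of these by the used piece containing it, if there is one, and remove repetitions.

We obtain disjoint intervals $I$ of length at least $h$ and total length at least $\frac18$. Their right endpoints lie in $[\frac14,\frac12]$. On each of them the residual is $f_*-v_I$, where $v_I$ may be zero. At the right endpoint, $v_I'=0$ and $|f_*'|\ge3$. Lemma 4, with $M=2K+2$, gives root-mean-square error at least $h/(cK^3)$ on $I$. ∎

*Proof of (b).* Apply Algorithm 1 to every interval, level by level. At each new midpoint the residual vanishes to order $K$, so its odd part vanishes to order $r=K+1$. Later corrections do not change that odd part. At $0$ and $1$ the odd part is zero.

Consider a depth $j_0$ at which the frequencies of $f$ in the local coordinate are at most $r/2$. At that depth all residuals are admissible and have finite defects. Lemma 1 then gives the upper bound.

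For the lower bound, let $g$ be the residual on $I=[\frac12-2^{-j},\frac12)$. Expand it in powers of $y=\cos\pi t$ near $t=\frac12$. Root atoms have degree less than $K$ in $y$. The other atoms covering $I$ are even about $\frac12$ and contribute only even powers. So the coefficient of $y^r$ is that of $\cos(\pi rt)$, namely $2^K$.

This coefficient is a fixed linear combination of the derivatives $g^{(i)}(\frac12)$, $i\le r$. One of them therefore has modulus at least $1/c_K$. Applying Lemma 4 at most $r$ times, with $M=2K(j+2)$, gives

$$1/c_K\le(cM^22^j)^r\sup_I|g| .$$

The same lemma transfers this bound to the nodes. ∎

### E. Proof of Theorem 4

*Proof of (a).* The eigenvalues increase strictly in each cosine index, so every atom has both indices below $K$. Every piece other than the root that touches the line $t_1=\frac12$ has a side on that line. Its atoms have zero $t_1$-derivative there. The left $t_1$-derivative of the residual on the line is therefore

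$$f_*'(\tfrac12)\,\psi(t_2),\qquad\psi=\mathbf 1_{[0,1/2)}-P,$$

where $P$ is a cosine polynomial of degree less than $K$ that comes from the root.

Let $\mu=\sup_{[0,1)}|\psi|$. The jump at $\frac12$ gives $\mu\ge\frac12$. Thus $|P|\le3\mu$, and Bernstein's inequality gives $|P'|\le3\pi K\mu$. Hence $|\psi|\ge\frac14$ on an interval of length $1/(6\pi K)$.

Choose $h=2^{-j}$ with $1/(200Kn)<h\le1/(100Kn)$. At least $2n$ dyadic squares of side $h$ adjoin this segment of the line from the left. At least $n$ of them strictly contain no used piece.

On each row of such a square, the residual is a trigonometric sum in $t_1$ with at most $M=2K(j+2)$ exponentials. Its derivative at the right endpoint has modulus at least $\frac34$. By Lemma 4, its root mean square on the row is at least $h/(cM^3)$. The assumption on $N$ provides the required number of nodes. The mean square error on the grid is thus at least $nh^4/(cM^6)$, which proves (a). ∎

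*Proof of (b).* We may assume $1<\beta<3/2$. Let $q=(\beta+\frac12)^{-1}$, so that $\frac12<q<1$. Let $D$ be a power of two, to be chosen, and put $K_0=11D^2$.

On a square with $M$ nodes per side, the eigenvalue with indices $(k_1,k_2)$ lies between $4(k_1^2+k_2^2)/M^2$ and $\pi^2(k_1^2+k_2^2)/M^2$. So the first $K_0$ eigenvectors include all those with $k_1,k_2\le D$.

We first describe one correction on the unit square. Let $\|g\|_{C^3}\le1$, and let $G$ be the extension of $g$ that is even and $2$-periodic in each variable. Fix a real Schwartz function $\varphi$, even in each variable, whose Fourier transform equals $1$ near zero and is supported in $[-1,1]^2$. Put $\varphi_D=D^2\varphi(D\,\cdot)$ and $v=G*\varphi_D$. Then $v$ is a combination of product cosines with indices at most $D$.

Let $z$ be a point of the square at distance $d$ from its boundary, and let $P$ be the quadratic Taylor polynomial of $g$ at $z$. We have $|(G-P)(z+\zeta)|\le c|\zeta|^3$ for $|\zeta|\le d$. Since $G$ is Lipschitz, we also have $|(G-P)(z+\zeta)|\le c(|\zeta|+|\zeta|^2)$ for all $\zeta$. Now $P*\varphi_D=P$, and the derivatives of $\varphi$ decay rapidly. Convolving $G-P$ with $\partial^\alpha\varphi_D$ therefore gives

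$$|\partial^\alpha(g-v)(z)|\le cD^{|\alpha|}\big(D^{-3}+D^{-1}(1+Dd)^{-3}\big),\qquad|\alpha|\le3 .$$

Split the square into $D^2$ equal subsquares. The $\ell$-th ring from the boundary has at most $4D$ of them. On each of these, the residual rescaled to the unit square has $C^3$ norm at most $c(D^{-3}+D^{-1}\ell^{-3})$.

Repeat this correction recursively, starting from $f$. Give each square $Q$ the weight $w_Q$, equal to its side length times the $C^3$ norm of its rescaled incoming residual. Summing over the subsquares $Q'$ of $Q$,

$$\sum_{Q'}w_{Q'}^q\le c\big(D^{2-4q}+D^{1-2q}\big)w_Q^q\le\tfrac12w_Q^q$$

once $D$ is large enough in terms of $\beta$. The sum of $w_Q^q$ over all generations is then at most $2\|f\|_{C^3}^q$.

Fix $\delta>0$, and stop without correcting whenever $w_Q\le\delta$. If $w_Q>\delta$ and $Q$ has at most $D$ nodes per side, represent the residual exactly, which is possible because all eigenvectors of $Q$ are atoms. This uses at most $2\|f\|_{C^3}^q\delta^{-q}$ pieces. The mean square error is at most

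$$\sum_{Q\text{ stopped}}w_Q^2\le2\|f\|_{C^3}^q\,\delta^{2-q}.$$

Taking $\delta=\|f\|_{C^3}(2/n)^{1/q}$ gives the rate $n^{-(1/q-1/2)}=n^{-\beta}$. For $\mathbf x^\circ$, apply the construction separately to the sixteen dyadic squares of side $\frac14$, on each of which the signal is smooth. ∎
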